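\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PL}{\mathsf{PL}}
\newcommand{\PLw}{\mathsf{PL}_{\omega_1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Ue}{\mathfrak{Ue}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Qz}{\mathbb{Q}_0}

\title{Goldblatt--Thomason Theorems for Arbitrary Classes\\ of Markov Processes}
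\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability logic ($\PL$) is the modal logic of Markov processes whose operators compare transition probabilities with rational numbers. Chopoghloo, Pourmahdian and Zoghifard characterized the $\PL$-definable classes among those that are closed under ultrafilter extensions.

We remove this hypothesis. An arbitrary class is $\PL$-definable if and only if it is closed under disjoint unions and a construction that we call an ultrafilter trace. We show that continuum many definable classes violate the earlier hypothesis, and that imposing it only for selected ultrafilter extensions cannot give an exact criterion. We also characterize, among all classes, those definable by a set of infinitary formulas, by a single infinitary formula, and by a set of positive formulas. The infinitary results answer a problem posed by the same authors.
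\end{abstract}

\section{Introduction}

Probability logic adds to propositional logic a formula $L_r\varphi$ for each rational $r\in[0,1]$. It holds at a state of a Markov process when the next state satisfies $\varphi$ with probability at least $r$. The language is used to describe beliefs in type spaces \cite{Aum,HM} and the behaviour of stochastic transition systems \cite{DEP}. We ask which classes of Markov processes can be defined by the validity of its formulas. Such classes are called \emph{P-definable}.

For Kripke frames, Goldblatt and Thomason \cite{GT} gave two answers to the corresponding question. The better known one concerns elementary classes. The other covers all classes and uses frames of ``states of affairs''. Van Benthem \cite{vB} treated finite frames by means of local bounded morphisms, and Kurz and Rosick\'y \cite{KR} obtained a version for coalgebras on sets.

The closest earlier work is that of Chopoghloo, Pourmahdian and Zoghifard \cite{CPZ}. Building on the Stone duality of Kozen, Larsen, Mardare and Panangaden \cite{KLMP}, they define ultrafilter extensions of countably generated processes, and a list of closure conditions called the GT-property. Their main theorem says that a class \emph{closed under ultrafilter extensions} is P-definable if and only if it has the GT-property. They also treat finite processes with rational kernels, and they pose the problem of finding a Goldblatt--Thomason theorem for the infinitary logic $\PLw$.

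Closure under ultrafilter extensions is a real restriction: it already fails for the class defined by the reflexivity axiom $L_1p\to p$ (Example~\ref{ex:refl}). Our main result, Theorem~\ref{thm:main}, needs no hypothesis on the class or on its state spaces. A class is P-definable if and only if it is closed under disjoint unions and \emph{ultrafilter traces}, and if and only if it contains all its \emph{zigzag limits}. The theorem of \cite{CPZ} follows as a corollary. Some new construction is needed here. Theorem~\ref{thm:nogo} gives a class with the GT-property that contains every ultrafilter extension validating its theory, and still is not P-definable.

We prove three further characterizations, again for arbitrary classes.
\begin{itemize}
\item A class is definable by a set of $\PLw$-formulas if and only if it has the \emph{strong GT-property}, in which embeddings replace measurable sub-processes (Theorem~\ref{thm:inf}).
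\item It is definable by one $\PLw$-formula if and only if, in addition, its core in each standard Borel process is coanalytic. A countable disjunction of countable conjunctions of finitary formulas then suffices (Theorem~\ref{thm:single}). Formulas may contain infinitely many variables.
\item It is definable by positive formulas if and only if it has the GT-property and is closed under Stone extensions, in which all ultrafilters are kept (Theorem~\ref{thm:pos}).
\end{itemize}

Several of our tools have earlier sources. Traces adapt the states-of-affairs construction of \cite{GT}, and the argument for them is that of Birkhoff's variety theorem \cite{Bir}. Zigzag limits extend the local morphisms and Jankov--Fine formulas of \cite{vB,CPZ}. The proof of Theorem~\ref{thm:inf} follows the pattern of the covariety theorems of coalgebra \cite{Rut,Gum,AP}, with a space of theories as in \cite{MV,KLMP}.

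Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:model} develops the constructions. Section~\ref{sec:gt} contains the main theorem and the counterexamples. Section~\ref{sec:var} deals with infinitary and positive formulas.

\section{Preliminaries}\label{sec:pre}

Fix a countably infinite set $\mathbb{P}$ of variables and put $\Qz=\mathbb{Q}\cap[0,1]$. The formulas of $\PL$ are built from $\mathbb{P}$ with $\neg$, $\wedge$ and $L_r$ for $r\in\Qz$. We write $M_r\varphi$ for $L_{1-r}\neg\varphi$, and $L_1^k$ for $k$ iterations of $L_1$. The logic $\PLw$ also allows countable conjunctions. Unless stated otherwise, ``formula'' means $\PL$-formula.

A \emph{(Markov) process} $\fP=\langle\Omega,\Sigma,T\rangle$ is a nonempty measurable space with a Markov kernel $T$. Members of $\Sigma$ are \emph{events}. For an event $A$ put $F_r(A)=\{w\mid T(w,A)\ge r\}$, and write $F_{t_1\dots t_n}$ for $F_{t_1}\cdots F_{t_n}$. By continuity of measures from above and induction on $n\geq 0$,
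\begin{equation}\label{eq:arch}
F_{t_1\dots t_nr}(A)=\bigcap_{s<r}F_{t_1\dots t_ns}(A).
\end{equation}

A \emph{valuation} is a map $v:\mathbb{P}\to\Sigma$. Truth sets $\sem{\varphi}_v$ are given by the Boolean clauses and $\sem{L_r\varphi}_v=F_r(\sem{\varphi}_v)$. We write $\fP\vDash\varphi$ if $\sem{\varphi}_v=\Omega$ for all $v$. A set $\Gamma$ \emph{defines} the class $\{\fP\mid\fP\vDash\Gamma\}$. The set of $\PL$-formulas valid in all members of $\cC$ is $Th(\cC)$. Thus $\cC$ is P-definable exactly when $Th(\cC)$ defines it.

\begin{definition}
A \emph{morphism} from $\fQ=\langle X,\Xi,S\rangle$ to $\fP=\langle\Omega,\Sigma,T\rangle$ is a measurable map $f$ with $S(x,f^{-1}A)=T(f(x),A)$ for all $x\in X$ and $A\in\Sigma$. If $f$ is surjective, $\fP$ is a \emph{zigzag image} of $\fQ$. If $\Xi=\{f^{-1}A\mid A\in\Sigma\}$, then $f$ is an \emph{embedding}. (An embedding may identify states that no event separates.)
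\end{definition}

We keep this notation for the components of $\fP$ and $\fQ$ throughout. For a morphism $f$ and every $\PLw$-formula $\varphi$, induction gives
\begin{equation}\label{eq:inv}
\sem{\varphi}_{f^{-1}v}=f^{-1}\sem{\varphi}_v .
\end{equation}

\begin{fact}\label{fact:meas}
\begin{enumerate}
\item If $\cB\subseteq\Sigma$ contains $\Omega$ and is closed under finite intersections and all $F_r$, then $\sigma(\cB)$ is closed under all $F_r$.
\item Let $\cB$ be a Boolean algebra generating $\Sigma$, and $\nu$ a probability measure on $\Sigma$. For each $A\in\Sigma$ there are $B_n\in\cB$ with $1_{B_n}\to1_A$ $\nu$-almost everywhere.
\end{enumerate}
\end{fact}

For (1), apply Dynkin's theorem to the events $A$ for which $T(\cdot,A)$ is $\sigma(\cB)$-measurable, as in \cite{DDLP}. For (2), choose $B_n$ with $\nu(A\triangle B_n)<2^{-n}$ and use the Borel--Cantelli lemma.

A Boolean subalgebra $\cB$ of $\Sigma$ is \emph{admissible} if it is closed under all $F_r$. Then $\fP|\cB=\langle\Omega,\sigma(\cB),T\rangle$ is a process. Every countable set of events lies in a countable admissible algebra.

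Let $T^k$ be the $k$-step kernel, with $T^0(w)=\delta_w$. Then $L_1^k\varphi$ holds at $w$ if and only if $T^k(w,\sem{\varphi}_v)=1$. Put $\nu_w=\sum_{k\ge0}2^{-k-1}T^k(w)$. Since $T^{k+1}(w,Z)=\int T(y,Z)\,T^k(w,dy)$, we have
\begin{equation}\label{eq:null}
\nu_w(Z)=0\quad\Longrightarrow\quad w\notin Z\ \text{ and }\ T(y,Z)=0\text{ for $\nu_w$-almost all }y.
\end{equation}

\section{Some Model-Theoretic Concepts}\label{sec:model}

We first allow sub-processes whose state set is not measurable.

\begin{definition}
A set $Y\subseteq\Omega$ is \emph{absorbing} if $T(y,A)=0$ whenever $y\in Y$, $A\in\Sigma$ and $A\cap Y=\emptyset$. If $Y$ is also nonempty, $\fP_Y$ is the process on $Y$ with events $A\cap Y$ and kernel $(y,A\cap Y)\mapsto T(y,A)$. It is a \emph{sub-process} if $Y\in\Sigma$.
\end{definition}

The kernel is well defined and countably additive because events that miss $Y$ are null. The inclusion $\fP_Y\to\fP$ is an embedding. The image of a morphism into $\fP$ is absorbing, and the map is a morphism into $\fP_Y$ for every absorbing $Y$ containing that image.

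In a \emph{disjoint union} of a nonempty family of processes, a set is an event if it meets every summand in an event, and each state keeps its transition measure.

\begin{lemma}\label{lem:generic}
Let $\cC$ be a nonempty class and $V$ a set of variables of any size. There are a disjoint union $\fQ$ of members of $\cC$ and a valuation $g$ of $V$ in $\fQ$ such that $\sem{\varphi}_g\ne\emptyset$ for every formula $\varphi$ over $V$ that is satisfiable in $\cC$. The sets $\sem{\varphi}_g$ form an admissible algebra $\cB_g$. If $\fP\vDash Th(\cC)$ and $v:V\to\Sigma$, then $\sem{\varphi}_g\mapsto\sem{\varphi}_v$ is a Boolean homomorphism $\cB_g\to\Sigma$ commuting with all $F_r$.
\end{lemma}
\begin{proof}
For each formula satisfiable in $\cC$ choose a member and a valuation that satisfy it somewhere, and take the disjoint union. If $\sem{\varphi}_g=\sem{\psi}_g$, then $\varphi\leftrightarrow\psi$ is valid in $\cC$. Up to renaming its finitely many variables it belongs to $Th(\cC)$, so $\sem{\varphi}_v=\sem{\psi}_v$. Hence the map is well defined. The rest follows from the truth clauses.
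\end{proof}

\subsection{Ultrafilter Extensions and Traces}

The following construction appears in \cite{KLMP,CPZ} for countable algebras. We need it for algebras of any size.

Let $\cB$ be an admissible algebra of $\fP$. Let $\mathcal{U}(\cB)$ be its Stone space of ultrafilters, with clopen sets $B^*=\{u\mid B\in u\}$ and the $\sigma$-algebra that they generate. Put
\[
\eta(w)=\{B\in\cB\mid w\in B\},\qquad T^*(u,B^*)=\sup\{r\in\Qz\mid F_r(B)\in u\}.
\]
The function $T^*(\cdot,B^*)$ is continuous, because the sets $(F_rB)^*$ are clopen and decrease with $r$. Also $T^*(\eta(w),B^*)=T(w,B)$. As $\eta$ has dense image, each $T^*(u,\cdot)$ is a finitely additive probability. By compactness it is a premeasure. The theorems of Carath\'eodory and Dynkin now extend $T^*$ to a Markov kernel. We call the resulting process $\fP^*_\cB$ the \emph{Stone extension} over $\cB$.

An ultrafilter $u$ is \emph{nested Archimedean} if, for all $n\ge0$, $t_1,\dots,t_n,r\in\Qz$ and $B\in\cB$, it contains $F_{t_1\dots t_nr}(B)$ whenever it contains $F_{t_1\dots t_ns}(B)$ for all $s<r$. The case $n=0$ gives, for such $u$,
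\begin{equation}\label{eq:na}
T^*(u,B^*)\ge r\iff F_r(B)\in u .
\end{equation}
For countable $\cB$, the nested Archimedean ultrafilters form a Borel absorbing subset of the compact metrizable space $\mathcal{U}(\cB)$ \cite[Lemma 3.19]{CPZ}. The corresponding sub-process is the \emph{ultrafilter extension} $\Ue(\fP,\cB)$.

A class is \emph{closed under ultrafilter extensions} if it contains $\Ue(\fP,\cB)$ for each member $\fP$ and each countable admissible $\cB$ generating $\Sigma$. Closure under Stone extensions is defined in the same way. A class \emph{reflects} ultrafilter extensions if it contains $\fP$ whenever it contains such an $\Ue(\fP,\cB)$.

Boolean homomorphisms $h:\cB\to\Xi$ correspond bijectively to measurable maps $f:X\to\mathcal{U}(\cB)$, through $h(B)=f^{-1}(B^*)$ and $f(x)=\{B\mid x\in h(B)\}$. We call $f$ and $h$ \emph{dual}.

\begin{lemma}\label{lem:dual}
Let $f$ and $h$ be dual. Then $h$ commutes with all $F_r$ if and only if $f$ is a morphism $\fQ\to\fP^*_\cB$ whose values are nested Archimedean.
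\end{lemma}
\begin{proof}
Suppose that $h$ commutes with all $F_r$. Then
\[
T^*(f(x),B^*)=\sup\{r\mid x\in F_r(h(B))\}=S(x,f^{-1}(B^*)).
\]
Probability measures that agree on a generating algebra are equal, so $f$ is a morphism. Its values are nested Archimedean by \eqref{eq:arch} in $\fQ$. Conversely, if $f$ is as stated, \eqref{eq:na} gives
\[
x\in h(F_rB)\iff T^*(f(x),B^*)\ge r\iff S(x,h(B))\ge r.\qedhere
\]
\end{proof}

In particular, if $\cB$ is countable and generates $\Sigma$, then $\eta$ embeds $\fP$ in $\Ue(\fP,\cB)$.

\begin{definition}
A class $\cC$ is \emph{countably determined} if $\fP\in\cC$ holds exactly when $\fP|\cB\in\cC$ for all countable admissible $\cB$. Suppose that $\cC$ is countably determined and closed under disjoint unions and zigzag images.
\begin{enumerate}
\item $\cC$ has the \emph{GT-property} if it is also closed under sub-processes and reflects ultrafilter extensions.
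\item $\cC$ has the \emph{strong GT-property} if it also contains every process that embeds in one of its members.
\end{enumerate}
\end{definition}

The first notion is \cite[Definition 3.25]{CPZ}. That definition also lists the passage to a smaller $\sigma$-algebra, which is a zigzag image under the identity map.

\begin{lemma}\label{lem:closed}
Every class defined by a set of $\PLw$-formulas has the strong GT-property, and the strong GT-property implies the GT-property.
\end{lemma}
\begin{proof}
By \eqref{eq:inv}, validity passes to disjoint unions and zigzag images. It passes to the domain of an embedding $f$, since every valuation there has the form $f^{-1}v$. The class is countably determined because each valuation takes its values in a countable admissible algebra. For the second claim, $\eta$ and the inclusions of sub-processes are embeddings.
\end{proof}

Validity can be lost in an ultrafilter extension because it has events that are not clopen. The next construction avoids this.

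\begin{definition}[Ultrafilter trace]
A process $\fQ$ is an \emph{ultrafilter trace} of $\fP$ if, for some admissible algebra $\cB$ of $\fP$, there is a morphism $f:\fQ\to\fP^*_\cB$ with nested Archimedean values such that every event of $\fQ$ is $f^{-1}(B^*)$ for some $B\in\cB$.
\end{definition}

Up to identifying inseparable states, a trace is thus an absorbing set of nested Archimedean ultrafilters on which the clopen sets already cut out a $\sigma$-algebra.

\begin{lemma}\label{lem:trace}
If $\fQ$ is an ultrafilter trace of $\fP$ and $\fP\vDash\varphi$, then $\fQ\vDash\varphi$.
\end{lemma}
\begin{proof}
The dual $h:\cB\to\Xi$ is surjective, so each valuation in $\fQ$ is $h\circ v$ for some $v:\mathbb{P}\to\cB$. By Lemma~\ref{lem:dual}, $\sem{\varphi}_{h\circ v}=h(\sem{\varphi}_v)=h(\Omega)=X$.
\end{proof}

\subsection{Zigzag Limits}

Our second construction involves only finitely many events at a time. It asks for the equation defining a morphism to hold after rounding, and for a bounded number of steps.

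\begin{definition}[Zigzag limit]
Let $\cA\subseteq\Sigma$ be finite and $n\ge1$. An \emph{$(\cA,n)$-zigzag} from $(\fQ,x)$ to $(\fP,w)$ is a measurable map $f:X\to\Omega$ with $f(x)=w$ such that the event
\[
D=\bigl\{y\in X\bigm|\lfloor n\,S(y,f^{-1}A)\rfloor=\lfloor n\,T(f(y),A)\rfloor\text{ for all }A\in\cA\bigr\}
\]
satisfies $S^k(x,D)=1$ for $0\le k<n$. The process $\fP$ is a \emph{zigzag limit} of $\cC$ if, for all $w$, $\cA$ and $n$, there is such a map from some $(\fQ,x)$ with $\fQ\in\cC$.
\end{definition}

\begin{lemma}\label{lem:limit}
Every zigzag limit of $\cC$ validates $Th(\cC)$.
\end{lemma}
\begin{proof}
Let $\fP$ be a zigzag limit of $\cC$, and fix $\varphi\in Th(\cC)$, a valuation $v$ and a state $w$. Let $\cA$ consist of the truth sets of the subformulas of $\varphi$. Choose $n$ at least the modal depth of $\varphi$ and such that all thresholds in $\varphi$ are multiples of $1/n$. Take an $(\cA,n)$-zigzag $f$ from $(\fQ,x)$ to $(\fP,w)$ with $\fQ\in\cC$, and put $Z_\psi=\sem{\psi}_{f^{-1}v}\,\triangle\,f^{-1}\sem{\psi}_v$.

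We show by induction that $S^k(x,Z_\psi)=0$ for each subformula $\psi$ of depth $d$ and each $k\le n-d$. Variables and Boolean connectives are immediate. Let $L_r\psi$ have depth $d+1$, and let $k\le n-d-1$. Then $S^{k+1}(x,Z_\psi)=0$ and $k<n$. So $S^k(x)$-almost every $y$ lies in $D$ and has $S(y,Z_\psi)=0$. For such $y$,
\[
S(y,\sem{\psi}_{f^{-1}v})\ge r\iff S(y,f^{-1}\sem{\psi}_v)\ge r\iff T(f(y),\sem{\psi}_v)\ge r,
\]
since $nr$ is an integer. This completes the induction. With $k=0$ we get $x\notin Z_\varphi$. As $\fQ\vDash\varphi$, it follows that $w\in\sem{\varphi}_v$.
\end{proof}

\section{The Goldblatt--Thomason Theorem}\label{sec:gt}

\begin{theorem}[Goldblatt--Thomason theorem for arbitrary classes]\label{thm:main}
For every class $\cC$ of Markov processes, the following are equivalent.
\begin{enumerate}
\item $\cC$ is P-definable.
\item $\cC$ is closed under disjoint unions and ultrafilter traces.
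\item $\cC$ contains all its zigzag limits.
\end{enumerate}
More precisely, for every $\cC$ the following three classes coincide: the processes validating $Th(\cC)$, the ultrafilter traces of disjoint unions of members of $\cC$, and the zigzag limits of $\cC$.
\end{theorem}
\begin{proof}
It is enough to prove the last assertion. By Lemmas~\ref{lem:closed}, \ref{lem:trace} and~\ref{lem:limit}, the second and third classes are contained in the first. Conversely, let $\fP\vDash Th(\cC)$. Then $\cC$ is nonempty, since $\fP\nvDash\bot$.

\medskip\noindent
\textbf{Claim 1:} $\fP$ is an ultrafilter trace of a disjoint union of members of $\cC$.

\medskip\noindent
Apply Lemma~\ref{lem:generic} with $V=\{p_A\mid A\in\Sigma\}$ and $v(p_A)=A$. We obtain a disjoint union $\fQ$ and a surjective homomorphism $\cB_g\to\Sigma$ commuting with all $F_r$. By Lemma~\ref{lem:dual}, its dual $\fP\to\fQ^*_{\cB_g}$ shows that $\fP$ is a trace of $\fQ$.

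\medskip\noindent
\textbf{Claim 2:} $\fP$ is a zigzag limit of $\cC$.

\medskip\noindent
Fix $w$, $\cA$ and $n$. Let $\mathcal{F}$ be the finite Boolean algebra generated by the events $A$ and $F_{j/n}(A)$, for $A\in\cA$ and $0\le j\le n$. List its atoms as $C_0,\dots,C_m$ with $w\in C_0$, and choose $w_i\in C_i$ with $w_0=w$. Put
\[
\pi_i=p_i\wedge\bigwedge_{j<i}\neg p_j\quad(i<m),\qquad
\pi_m=\bigwedge_{j<m}\neg p_j,\qquad
\pi_B=\bigvee_{C_i\subseteq B}\pi_i\quad(B\in\mathcal{F}).
\]
Under any valuation, each state satisfies exactly one $\pi_i$. Let
\[
\delta=\bigwedge_{A\in\cA}\ \bigwedge_{j\le n}\bigl(\pi_{F_{j/n}(A)}\leftrightarrow L_{j/n}\pi_A\bigr),
\qquad \theta=\pi_0\wedge\bigwedge_{k<n}L_1^k\delta .
\]
Under $p_i\mapsto C_i$, the truth set of $\pi_B$ is $B$, so $\theta$ holds at $w$. Hence $\neg\theta\notin Th(\cC)$, and $\theta$ holds at a state $x$ of some $\fQ\in\cC$ under some valuation $v'$.

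Define $f(y)=w_i$ for $y\in\sem{\pi_i}_{v'}$. Then $f$ is measurable, $f(x)=w$, and $f^{-1}B=\sem{\pi_B}_{v'}$ for $B\in\mathcal{F}$. If $y$ satisfies $\delta$, then
\[
T(f(y),A)\ge j/n\iff S(y,f^{-1}A)\ge j/n\qquad(A\in\cA,\ j\le n),
\]
so $y\in D$. Since $x$ satisfies $L_1^k\delta$, we get $S^k(x,D)=1$ for all $k<n$.
\end{proof}

The last assertion relativizes to any class $\mathcal{K}$: a class $\cC\subseteq\mathcal{K}$ is definable within $\mathcal{K}$ if and only if it contains those of its zigzag limits that lie in $\mathcal{K}$. This covers, for example, finite processes with arbitrary real transition probabilities. We also recover the earlier theorem.

\begin{corollary}[{\cite[Theorem 4.1]{CPZ}}]\label{cor:CPZ}
A class closed under ultrafilter extensions is P-definable if and only if it has the GT-property.
\end{corollary}
\begin{proof}
Necessity is Lemma~\ref{lem:closed}. For sufficiency we check closure under traces. Let $\fQ$ be a trace of $\fP\in\cC$, with dual $h:\cB\to\Xi$, and let $\cA$ be a countable admissible algebra of $\fQ$. Choose a countable admissible $\cB_0\subseteq\cB$ with $h[\cB_0]=\cA$.

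The map $u\mapsto\{B\in\cB_0\mid h(B)\in u\}$ is a homeomorphism of $\mathcal{U}(\cA)$ onto a closed subset of $\mathcal{U}(\cB_0)$. Its restriction to $\Ue(\fQ,\cA)$ is dual to $B\mapsto h(B)^*\cap\Ue(\fQ,\cA)$, which commutes with all $F_r$ by \eqref{eq:na}. By Lemma~\ref{lem:dual}, this restriction is an isomorphism onto a sub-process of $\Ue(\fP|\cB_0,\cB_0)\in\cC$. So $\Ue(\fQ,\cA)\in\cC$, and reflection gives $\fQ|\cA\in\cC$. As $\cC$ is countably determined, $\fQ\in\cC$.
\end{proof}

\subsection{Some Examples}

We first exhibit definable classes to which Corollary~\ref{cor:CPZ} does not apply.

\begin{example}\label{ex:refl}
On $\N$, with all subsets as events, let every state have the same transition measure $\mu$, of full support. This process validates $L_1p\to p$. Each $F_r(A)$ is $\emptyset$ or $\N$. So the finite and cofinite sets form an admissible algebra, and by \eqref{eq:arch} the cofinite ultrafilter $u$ is nested Archimedean. Since $T^*(u,B^*)=\mu(B)$, we have $T^*(u,\{u\})=0$. Interpreting $p$ as the complement of $\{u\}$ refutes $L_1p\to p$ in the ultrafilter extension.
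\end{example}

For the next process, no choice of generating algebra helps. Let $W$ be the countable set of finitely supported probability measures on $\N$ whose values lie in $\mathbb{Z}[1/3]$. The process $\fT$ has state set $\N\uplus W$, all subsets as events, and kernel $T(k)=\delta_k$ for $k\in\N$ and $T(\mu)=\mu$ for $\mu\in W$. For a prime $\ell$ put
\[
\chi_\ell=\neg(L_{1/\ell}\,p\wedge M_{1/\ell}\,p).
\]
This formula is valid exactly when no state gives an event probability $1/\ell$. So $\fT\vDash\chi_\ell$ for $\ell\ne3$.

\begin{lemma}\label{lem:half}
Let $\fE=\Ue(\fQ,\cB)$ be any ultrafilter extension. If there is an injective morphism $e:\fT\to\fE$, then $\fE\nvDash\chi_2$.
\end{lemma}
\begin{proof}
The sets $N_B=\N\cap e^{-1}(B^*)$, for $B\in\cB$, form a countable Boolean algebra. Choose $H\subseteq\N$ outside it. The probability measures $\mu$ on $\N$ with $\mu(H)=1/2$ form a nonempty closed convex set $\Delta\subseteq\ell^1$.

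If $N_B\ne\emptyset,\N$, then $N_B$ splits $H$ or its complement into two nonempty parts. So $\mu\mapsto\mu(N_B)$ is a nonconstant continuous affine function on $\Delta$, and its level sets are nowhere dense in $\Delta$. By Baire's theorem there is $\mu\in\Delta$ such that $\mu(N_B)$ is irrational whenever $N_B\ne\emptyset,\N$.

Take $\mu_j\in W$ converging to $\mu$ in $\ell^1$. Passing to a subsequence, we may assume that $e(\mu_j)$ converges to some $u\in\mathcal{U}(\cB)$. Fix $B\in\cB$ and $r\in\Qz$. For all large $j$,
\[
F_r(B)\in u\iff F_r(B)\in e(\mu_j)\iff\mu_j(N_B)\ge r\iff\mu(N_B)\ge r .
\]
The second step uses Lemma~\ref{lem:dual}, and the third uses the choice of $\mu$.

Add to $\fT$ a new state with transition measure $\mu$, and extend $e$ by sending it to $u$. No state gives mass to the new one. So, by the display, the dual of the extended map still commutes with all $F_r$. By Lemma~\ref{lem:dual}, $u$ belongs to $\fE$ and the extended map is a morphism. The countable set $e[H]$ is an event. Since $e$ is injective on $\N$, we get $T^*(u,e[H])=\mu(H)=1/2$.
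\end{proof}

\begin{proposition}
There are continuum many P-definable classes that contain $\fT$ but contain $\Ue(\fT,\cB)$ for no countable admissible generating algebra $\cB$.
\end{proposition}
\begin{proof}
For a set $\Pi$ of primes greater than $3$, take the class defined by $\{\chi_2\}\cup\{\chi_\ell\mid\ell\in\Pi\}$. It contains $\fT$, and it omits each $\Ue(\fT,\cB)$ by Lemma~\ref{lem:half} with $e=\eta$. For a prime $\ell>3$, it contains the two-state process with constant transition measure $(1/\ell,1-1/\ell)$ exactly when $\ell\notin\Pi$. So these classes are distinct.
\end{proof}

One might hope to make Corollary~\ref{cor:CPZ} exact by requiring closure only under those ultrafilter extensions that preserve validity. Neither this nor any other selection works.

\begin{theorem}\label{thm:nogo}
There is a class $\cC$ with the GT-property that contains every ultrafilter extension validating $Th(\cC)$ and is not P-definable.

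Consequently, there is no collection $\mathcal{E}$ of pairs $(\fP,\cB)$, with $\cB$ countable and admissible, such that the P-definable classes are exactly the classes with the GT-property that are closed under $\fP\mapsto\Ue(\fP,\cB)$ for $(\fP,\cB)\in\mathcal{E}$.
\end{theorem}
\begin{proof}
Let $\Gamma$ consist of
\begin{enumerate}
\item[(a)] $\chi_2$;
\item[(b)] $L_1p\to L_1L_1p$;
\item[(c)] $L_1(q\to L_1q)\vee M_{3^{-i}}\,p\vee L_{2\cdot3^{-i}}\,p$, for $i\ge1$.
\end{enumerate}
For $1/2<t<1$, form $\fP_t$ by adding two states $a$ and $\rho$ to $\fT$. Fix an enumeration $w_1,w_2,\dots$ without repetitions of the states other than $\rho$, and extend the kernel by
\[
T_t(a)=t\delta_0+(1-t)\delta_1,\qquad T_t(\rho)=\sum_{i\ge1}2\cdot3^{-i}\,\delta_{w_i}.
\]

We check that $\fP_t\vDash\Gamma$. The values of $T_t(\rho)$ lie in the middle-third Cantor set, which omits $1/2$ and each interval $(3^{-i},2\cdot3^{-i})$. This gives (a) and (c) at $\rho$. An event of full $T_t(\rho)$-measure contains all $w_i$, so it has full measure at every state. This gives (b) at $\rho$. At the other states (a) is clear. Their measures are carried by states $k$ with $T_t(k)=\delta_k$, so (b) and the first disjunct of (c) hold there.

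Fix an irrational $t$. Let $\Theta$ be the set of formulas in $p_1,p_2,\dots$ that are true at $\rho$ in $\fP_t$ under $p_i\mapsto\{w_i\}$. Let $\cC$ be the class defined by $\Gamma\cup\{\neg\bigwedge\Theta\}$. It has the GT-property by Lemma~\ref{lem:closed}.

Suppose that a state $x$ of a process with kernel $S$ satisfies $\Theta$ under some valuation. Write $\lambda=S(x)$ and $E_i=\sem{p_i}$. Then, for all $i$ and $j$,
\begin{equation}\label{eq:theta}
\begin{gathered}
\lambda(E_i)=2\cdot3^{-i},\qquad \lambda(E_i\cap E_j)=0\ \text{ if } i\ne j,\\
S(y,E_j)=T_t(w_i,\{w_j\})\ \text{ for $\lambda$-almost all }y\in E_i .
\end{gathered}
\end{equation}
The first line is expressed directly by formulas of $\Theta$. For the second, $\Theta$ contains $L_1(p_i\to L_rp_j)$ when $r\le T_t(w_i,\{w_j\})$, and $L_1(p_i\to\neg L_rp_j)$ otherwise.

\medskip\noindent
\textbf{Claim 1:} $\cC$ is not P-definable.

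\medskip\noindent
By \eqref{eq:theta} with $w_i=a$, a state satisfying $\Theta$ gives positive mass to states that give some event probability $t$. If $s$ is rational, the states of $\fP_s$ other than $\rho$ have only rational probabilities, and $\rho$ receives no mass. So $\fP_s\in\cC$.

Given $n$, choose a rational $s$ so close to $t$ that $\lfloor ns\rfloor=\lfloor nt\rfloor$ and $\lfloor n(1-s)\rfloor=\lfloor n(1-t)\rfloor$. The identity is then an $(\cA,n)$-zigzag from $(\fP_s,w)$ to $(\fP_t,w)$ for all $\cA$ and $w$. So $\fP_t$ is a zigzag limit of $\cC$. But $\fP_t\notin\cC$, and Theorem~\ref{thm:main} applies.

\medskip\noindent
\textbf{Claim 2:} Every ultrafilter extension $\fE$ that validates $\Gamma$ belongs to $\cC$.

\medskip\noindent
Otherwise some state $x$ of $\fE$ satisfies $\Theta$, and we use the notation of \eqref{eq:theta}. Interpret $q$ as the set $E_i$ with $w_i=a$. As $T_t(a,\{a\})=0$, the first disjunct of (c) fails at $x$. Since $p$ is arbitrary, $\lambda$ takes no value in any interval $(3^{-i},2\cdot3^{-i})$.

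It follows that each $E_i$ is an atom of $\lambda$. If not, it would contain an event with measure in $[3^{-i},2\cdot3^{-i})$. Adding $E_j$ for a large $j$ would then give a forbidden value.

The events of $\fE$ are the Borel sets of a separable metrizable space, so each atom is carried by a point. Thus there are $x_i\in E_i$ with $\lambda(\{x_i\})=2\cdot3^{-i}$, and $x_i\notin E_j$ for $j\neq i$. The set $Y=\{x_i\mid i\ge1\}$ has $\lambda(Y)=1$, so (b) gives $S(x_i,Y)=1$ for all $i$. Therefore
\[
S(x_i,\{x_j\})=S(x_i,E_j)=T_t(w_i,\{w_j\}).
\]
So $w_i\mapsto x_i$ restricts to an injective morphism $\fT\to\fE$. By Lemma~\ref{lem:half}, this contradicts (a).

\medskip
As $\Gamma\subseteq Th(\cC)$, the two claims prove the first assertion. Suppose that $\mathcal{E}$ is as in the second. Let $(\fP,\cB)\in\mathcal{E}$ with $\fP\in\cC$. The class defined by $\Gamma$ is P-definable and contains $\fP$, so it contains $\Ue(\fP,\cB)$. By Claim 2, so does $\cC$. Hence $\cC$ is P-definable, contrary to Claim 1.
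\end{proof}

\section{Some Variants of the Goldblatt--Thomason Theorem}\label{sec:var}

We now vary the language, first enlarging it and then restricting it.

\subsection{Infinitary Formulas}

Apply Lemma~\ref{lem:generic} to the class of all processes with $V=\mathbb{P}$, and put $\fU=\fQ^*_{\cB_g}$. Its state space $U$ is compact and metrizable. By Lemmas~\ref{lem:generic} and~\ref{lem:dual}, each valuation $v$ in a process $\fP$ gives a morphism
\[
\tau_v:\fP\to\fU\qquad\text{with}\qquad\tau_v^{-1}\bigl((\sem{\varphi}_g)^*\bigr)=\sem{\varphi}_v .
\]
For each Borel set $E\subseteq U$ there is a $\PLw$-formula $\varphi_E$ with $\sem{\varphi_E}_v=\tau_v^{-1}E$ for all $\fP$ and $v$. Indeed, the sets with this property form a $\sigma$-algebra containing the clopen sets. If $E$ is closed, $\varphi_E$ can be taken to be a countable conjunction of $\PL$-formulas.

\begin{definition}
The \emph{core} of a class $\cC$ in a process $\fP$ is the union of the images of all morphisms from members of $\cC$ into $\fP$.
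\end{definition}

\begin{theorem}\label{thm:inf}
A class of Markov processes is definable by a set of $\PLw$-formulas if and only if it has the strong GT-property.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:closed}. Let $\cC$ have the strong GT-property, and let $K$ be its core in $\fU$. We claim that
\begin{equation}\label{eq:core}
\fP\in\cC\iff\tau_v[\Omega]\subseteq K\text{ for every valuation $v$ in }\fP .
\end{equation}
The forward implication holds by the definition of $K$. Assume the right side, so that $K\ne\emptyset$. For each $u\in K$ choose a morphism from a member of $\cC$ whose image contains $u$. Together these form a morphism from a disjoint union of members, with image $K$. Hence $K$ is absorbing, and the zigzag image $\fU_K$ belongs to $\cC$.

Let $\cB$ be a countable admissible algebra of $\fP$, and let $v$ map $\mathbb{P}$ onto $\cB$. The preimages of Borel sets under $\tau_v$ are exactly the members of $\sigma(\cB)$. So $\tau_v$ embeds $\fP|\cB$ in $\fU_K$, and $\fP|\cB\in\cC$. As $\cC$ is countably determined, $\fP\in\cC$. This proves \eqref{eq:core}, which shows that $\{\neg\varphi_{\{u\}}\mid u\in U\setminus K\}$ defines $\cC$.
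\end{proof}

On standard Borel spaces, this identifies what the GT-property expresses by itself.

\begin{corollary}
Every class with the GT-property has the same standard Borel members as some class defined by a set of $\PLw$-formulas.
\end{corollary}
\begin{proof}
It suffices to prove the backward implication of \eqref{eq:core} for standard Borel $\fP$. As above, $\fU_K\in\cC$. Choose $v$ whose values generate $\Sigma$. Then $\tau_v$ is an injective Borel map. By the Lusin--Souslin theorem \cite[15.1, 15.2]{Kec}, it is a Borel isomorphism onto a Borel set. So $\fP$ is isomorphic to a sub-process of $\fU_K$.
\end{proof}

The defining set in Theorem~\ref{thm:inf} may be uncountable. To determine when one formula suffices, we use the following classical results \cite[25.7, 21.10, 29.26]{Kec}.

\begin{fact}\label{fact:dst}
Let $A$ be an analytic subset of a Polish space.
\begin{enumerate}
\item There are closed sets $E_s$, for $s\in\N^{<\N}$, with $A=\bigcup_{z\in\N^\N}\bigcap_nE_{z|n}$.
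\item $A$ is measurable for the completion of every Borel probability measure.
\item The Borel probability measures $\mu$ with $\mu(A)>0$ form an analytic set.
\end{enumerate}
\end{fact}

\begin{theorem}\label{thm:single}
For every class $\cC$ of Markov processes, the following are equivalent.
\begin{enumerate}
\item $\cC$ is definable by a single $\PLw$-formula.
\item $\cC$ has the strong GT-property, and its core in every standard Borel process is coanalytic.
\item $\cC$ is definable by a formula $\bigvee_{m\in\N}\bigwedge_{n\in\N}\varphi_{m,n}$ with all $\varphi_{m,n}$ in $\PL$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (3)$\Rightarrow$(1) is trivial.

(2)$\Rightarrow$(3). Let $K$ be the core of $\cC$ in $\fU$, and write $U\setminus K=\bigcup_z\bigcap_nE_{z|n}$ with all $E_s$ closed. We let the quantifier over valuations supply the witness $z$. Take new variables $q_{n,k}$ (at the end all variables can be renamed into $\mathbb{P}$), and put
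\[
\alpha=\bigwedge_n\bigvee_kq_{n,k}\ \wedge\ \bigwedge_{s\in\N^{<\N}}\Bigl(\bigl(\textstyle\bigwedge_{n<|s|}q_{n,s(n)}\bigr)\to\varphi_{E_s}\Bigr).
\]
Fix a valuation $v$ of $\mathbb{P}$ in $\fP$ and a state $w$. Suppose that $\alpha$ holds at $w$ under an extension of $v$. Choose $z$ such that $w$ satisfies every $q_{n,z(n)}$. Then $\tau_v(w)\in\bigcap_nE_{z|n}$, so $\tau_v(w)\notin K$. Conversely, suppose that $\tau_v(w)\in\bigcap_nE_{z|n}$ for some $z$. Interpret $q_{n,k}$ as $\Omega$ if $k=z(n)$ and as $\emptyset$ otherwise. Then $\alpha$ holds at $w$.

By \eqref{eq:core}, $\neg\alpha$ defines $\cC$. Each $\varphi_{E_s}$ is a countable conjunction of $\PL$-formulas, so $\neg\alpha$ is equivalent to a formula of the form in (3).

(1)$\Rightarrow$(2). Let $\varphi$ define $\cC$. The strong GT-property holds by Lemma~\ref{lem:closed}. Let $\fP$ be standard Borel, and let $G_0$ be the set of states at which $\varphi$ holds under all valuations.

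\medskip\noindent
\textbf{Claim 1:} $G_0$ is coanalytic.

\medskip\noindent
Let $\{B_m\mid m\in\N\}$ be a Boolean algebra generating $\Sigma$. For $z\in\N^{\mathbb{P}\times\N}$ put $v_z(p)=\limsup_nB_{z(p,n)}$. For each $\PLw$-formula $\psi$, the set $\{(z,w)\mid w\in\sem{\psi}_{v_z}\}$ is Borel. This follows by induction on $\psi$. The step for $L_r$ uses that $(z,w)\mapsto T(w,\{y\mid(z,y)\in E\})$ is Borel for Borel $E$, which holds by Dynkin's theorem.

Given $w$ and $v$, Fact~\ref{fact:meas}(2) provides $z$ such that $v_z(p)$ and $v(p)$ differ by a $\nu_w$-null set for each $p$. By \eqref{eq:null} and induction, the same holds for $\sem{\psi}_{v_z}$ and $\sem{\psi}_v$. In particular these sets agree at $w$. So $G_0=\{w\mid w\in\sem{\varphi}_{v_z}\text{ for all }z\}$, which is coanalytic.

\medskip
Using completed measures, define $G_{n+1}=\{w\in G_n\mid T(w,G_n)=1\}$ and $G=\bigcap_nG_n$. The map $w\mapsto T(w)$ is Borel, so all these sets are coanalytic by Fact~\ref{fact:dst}(2) and (3).

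\medskip\noindent
\textbf{Claim 2:} $G$ is the core of $\cC$ in $\fP$.

\medskip\noindent
For $w\in G$ we have $T(w,G)=1$, so $G$ is absorbing. If $G$ is nonempty, each valuation in $\fP_G$ is the restriction of one in $\fP$. Then \eqref{eq:inv} and $G\subseteq G_0$ give $\fP_G\vDash\varphi$. So $G$ is contained in the core.

Conversely, let $Y$ be the image of a morphism from a member of $\cC$. By \eqref{eq:inv}, $Y\subseteq G_0$. Suppose that $Y\subseteq G_n$, and let $w\in Y$. As $Y$ is absorbing, each Borel subset of $\Omega\setminus G_n$ is $T(w)$-null. Since $G_n$ is measurable for the completion, $T(w,G_n)=1$. Thus $Y\subseteq G_{n+1}$, and by induction $Y\subseteq G$.
\end{proof}

\subsection{Positive Formulas}

A formula is \emph{positive} if it is built from $\top$, $\bot$, variables and negated variables with $\wedge$, $\vee$ and $L_r$ for $r>0$. For this fragment, closure under an ultrafilter construction is a necessary condition. We write $v^*(p)=v(p)^*$ for a valuation $v$ with values in an admissible algebra $\cB$. Since $(F_rB)^*\subseteq F_r(B^*)$, induction gives, in $\fP^*_\cB$,
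\begin{equation}\label{eq:pos}
(\sem{\psi}_v)^*\subseteq\sem{\psi}_{v^*}\qquad\text{for positive }\psi .
\end{equation}

\begin{lemma}\label{lem:canon}
If $\varphi$ is positive and $\fP\vDash\varphi$, then $\fP^*_\cB\vDash\varphi$ for every admissible $\cB$.
\end{lemma}
\begin{proof}
Fix a state $u$ and an arbitrary valuation $v$ in $\fP^*_\cB$. By Fact~\ref{fact:meas}(2), there are $v_n:\mathbb{P}\to\cB$ such that, for each $p$, the indicators of $v_n^*(p)$ converge $\nu_u$-almost everywhere to that of $v(p)$. We show that
\[
Z_\psi=\bigl(\limsup_n\sem{\psi}_{v_n^*}\bigr)\setminus\sem{\psi}_v
\]
is $\nu_u$-null for each positive $\psi$. This is clear for constants and literals. Both $Z_{\psi\wedge\theta}$ and $Z_{\psi\vee\theta}$ lie in $Z_\psi\cup Z_\theta$. If $Z_\psi$ is null, then by \eqref{eq:null} and Fatou's lemma almost every $y$ satisfies
\[
T^*(y,\sem{\psi}_v)\ \ge\ T^*\bigl(y,\limsup_n\sem{\psi}_{v_n^*}\bigr)\ \ge\ \limsup_nT^*(y,\sem{\psi}_{v_n^*}).
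\]
So $Z_{L_r\psi}$ is null, which completes the induction.

By \eqref{eq:pos}, $u\in\sem{\varphi}_{v_n^*}$ for all $n$. As $u\notin Z_\varphi$, we conclude that $u\in\sem{\varphi}_v$.
\end{proof}

\begin{lemma}\label{lem:same}
Let $w$ and $u$ be states of two processes with valuations. If $u$ satisfies every positive formula true at $w$, then $w$ and $u$ satisfy the same formulas.
\end{lemma}
\begin{proof}
The negation of a positive formula is equivalent to a countable disjunction of positive formulas. The Boolean cases of the induction are immediate. If $\neg\psi\equiv\bigvee_n\theta_n$, then
\[
\neg L_r\psi\equiv\bigvee_n\ \bigvee_{s>1-r}L_s(\theta_0\vee\dots\vee\theta_n).
\]
So a positive formula false at $w$ is false at $u$, and the two states agree on all positive formulas.

Now work in the disjoint union. No member of the $\sigma$-algebra generated by the positive truth sets separates $w$ from $u$. By Fact~\ref{fact:meas}(1), this $\sigma$-algebra contains every truth set.
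\end{proof}

\begin{theorem}\label{thm:pos}
A class of Markov processes is definable by a set of positive formulas if and only if it has the GT-property and is closed under Stone extensions.
\end{theorem}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:closed} and~\ref{lem:canon}. Conversely, let $\cC$ satisfy both conditions. Ultrafilter extensions are sub-processes of Stone extensions, so $\cC$ is P-definable by Corollary~\ref{cor:CPZ}. Let $\fP$ validate the positive members of $Th(\cC)$, and fix $v$ and $w$ in $\fP$. It is enough to show that $w$ satisfies $Th(\cC)$.

As $\bot$ is positive, $\cC$ is nonempty. Take $\fQ$ and $g$ from Lemma~\ref{lem:generic} with $V=\mathbb{P}$. Then $\fQ|\cB_g\in\cC$, and so $\fQ^*_{\cB_g}\in\cC$.

Call a formula \emph{open} if its negation is equivalent to a positive formula. Open formulas include the constants and literals, and are closed under $\wedge$, $\vee$ and $\neg M_s$ for $s<1$. By the assumption on $\fP$, each open formula true at $w$ is satisfiable in $\cC$. So some ultrafilter $u$ on $\cB_g$ contains $\sem{\theta}_g$ for all open $\theta$ true at $w$.

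Let $\psi$ be positive and true at $w$. For $n\ge2$, obtain $\psi_n$ from $\psi$ by replacing each $L_r$ with $L_{r-r/n}$. Obtain $\psi_n^\circ$ by using $\neg M_{r-r/n}$ instead. Then $\psi_n$ is positive, $\psi_n^\circ$ is open, and the implications $\psi\to\psi_n^\circ$ and $\psi_n^\circ\to\psi_n$ are valid. Hence $\sem{\psi_n}_g\in u$, and \eqref{eq:pos} gives $u\in\sem{\psi_n}_{g^*}$.

Under any valuation, the sets $\sem{\psi_n}$ decrease to $\sem{\psi}$. This follows by induction on $\psi$, using continuity of measures from above. So $u$ satisfies $\psi$ under $g^*$. By Lemma~\ref{lem:same}, $w$ and $u$ satisfy the same formulas. Since $u$ is a state of a member of $\cC$, the state $w$ satisfies $Th(\cC)$.
\end{proof}

\section{Conclusions and further studies}

We have characterized the definable classes of Markov processes, with no hypothesis on the class, for $\PL$, for its positive fragment, and for both sets of formulas and single formulas of $\PLw$.

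By Theorem~\ref{thm:pos}, every class defined by positive formulas is closed under ultrafilter extensions, while Section~\ref{sec:gt} shows that many P-definable classes are not. We do not know a syntactic description of exactly those P-definable classes that are closed under them. We have also not treated the languages of \cite{CP} with a dynamic operator or an initial distribution.

\end{document}
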